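# Approximability of position based scheduling of chains with nondecreasing weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequencing of $n$ unit-time jobs on one machine under chain precedence constraints. Each job pays a nonnegative weight that is a nondecreasing function of its position, and the total weight is to be minimized. The model contains the weighted number of late jobs, for which the best ratio known so far is logarithmic. We give a quasi-polynomial time approximation scheme for the whole model. We also prove that, under the Exponential Time Hypothesis, there is no polynomial time approximation scheme, even for the unweighted number of late jobs: for every $\delta\in(0,1)$, some fixed ratio $1+\varepsilon$ cannot be achieved in time $n^{O((\log n)^{1-\delta})}$. The scheme extends to positive integer processing times with a quasi-polynomially bounded sum.

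**Keywords** scheduling · chain precedence constraints · approximation schemes · hardness of approximation

## 1 Introduction

In position based scheduling, unit-time jobs are arranged in a sequence, and each job pays a weight that depends on its place. Horváth and Kis (2020) showed that the problem is strongly NP-hard when the precedence graph consists of chains of two jobs, and they proposed chains of arbitrary length for further study. We ask how close to the optimum one can get for such chains. We consider the regular objectives of scheduling theory, in which no job benefits from being delayed.

Formally, $\mathcal J$ is a set of $n$ jobs, partitioned into chains. We write $j\preceq k$ if $j=k$ or $j$ comes before $k$ in their common chain. A schedule is a bijection $\sigma:\mathcal J\to[n]=\{1,\dots,n\}$ that respects $\preceq$. Its weight is $\sum_j w_{j,\sigma_j}$, and OPT denotes the minimum weight. The rational weights are called *regular* if
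$$0\le w_{j,1}\le w_{j,2}\le\dots\le w_{j,n}\qquad\text{for all } j\in\mathcal J.$$
In the notation of Graham et al. (1979) the problem is $1\,|\,chains,p_j=1\,|\sum w_{j,\sigma_j}$. Regular weights express the number of late jobs $\sum U_j$, the total tardiness $\sum T_j$, and their weighted versions.

We show that this problem has a quasi-polynomial time approximation scheme (QPTAS), but no polynomial time approximation scheme (PTAS) unless the Exponential Time Hypothesis (ETH) fails. Section 3 gives a covering formulation. In Section 4 we prove the lower bound, which already holds for $\sum U_j$ (Theorem 1). In Section 5 we give the scheme for all regular weights (Theorem 2), and in Section 6 we extend it to non-unit processing times.

## 2 Literature Review

Lenstra and Rinnooy Kan (1980) prove that $1\,|\,chains,p_j=1\,|\sum U_j$ is NP-hard, and Leung and Young (1990) do the same for $\sum T_j$. The hardness result of Horváth and Kis (2020) carries over to regular weights, since adding a large multiple of $t$ to every $w_{j,t}$ does not change the optimal schedules.

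The closest work to ours is that of Efsandiari et al. (2015). They give a polynomial time $O(\log k)$-approximation for $1\,|\,chains\,|\sum w_jU_j$ with $k$ distinct due dates, and they ask whether this can be improved. To our knowledge, for unit-time jobs no constant ratio was known even in quasi-polynomial time, and a PTAS had not been excluded.

More is known without precedence constraints. For $1\,||\sum f_j(C_j)$ with nondecreasing costs, Bansal and Pruhs (2014) obtain a constant ratio, and Cheung et al. (2017) obtain $4+\varepsilon$. For quasi-polynomially bounded data, Höhn et al. (2018) obtain $e+\varepsilon$ in quasi-polynomial time, and Antoniadis et al. (2017) give a QPTAS. Armbruster et al. (2025) obtain $2+\varepsilon$ in quasi-polynomial time for preemptive jobs with release dates.

Several of our tools come from earlier work. The covering formulation and the independent rounding of chains follow Bansal and Pruhs (2014) and Efsandiari et al. (2015). Approximating the load across a midpoint by a step function goes back to Bansal et al. (2006). We also use the shifting technique of Baker (1994) on groups of levels, as in Garg (2018), and the sampling argument of Althöfer (1994). In the reduction, an equation is transmitted as two opposite inequalities, a device familiar from geometric lower bounds (Marx, 2007).

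## 3 Problem formulation

Subtracting $w_{j,1}$ from all weights of job $j$ lowers the weight of every schedule by the same nonnegative amount. Hence we may assume $w_{j,1}=0$.

A *cell* is a pair $(j,t)$ with $j\in\mathcal J$ and $2\le t\le n$. Its cost is $c(j,t)=w_{j,t}-w_{j,t-1}\ge0$, and $c(X)$ is the total cost of a set $X$ of cells. The *rectangle* of a cell is
$$R(j,t)=\{(k,t'):\ k\succeq j,\ 2\le t'\le t\}.$$
An *ideal* is a union of rectangles, possibly empty. Ideals are closed under union and intersection.

An ideal $X$ gives job $j$ the *deadline* $d_j=\max(\{1\}\cup\{t:(j,t)\in X\})$. Deadlines are nondecreasing along chains, and $c(X)=\sum_j w_{j,d_j}$. We call $X$ *feasible* if
$$|\{j:d_j<t\}|\le t-1\qquad\text{for all }t\in[n].\tag{1}$$

**Proposition 1** *The minimum cost of a feasible ideal is* OPT. *From a feasible ideal $X$ one obtains a schedule of weight at most $c(X)$ in polynomial time.*

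*Proof* A schedule $\sigma$ gives a feasible ideal with $d_j=\sigma_j$. Conversely, sort the jobs by deadline, breaking ties consistently with $\preceq$. By (1), the job in position $t$ has deadline at least $t$. ∎

## 4 Problem $1\,|\,chains,p_j=1\,|\sum U_j$

We use ETH in the form that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 1** *Assume ETH. For every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that $1\,|\,chains,p_j=1\,|\sum U_j$ has no $(1+\varepsilon)$-approximation algorithm with running time $n^{O((\log n)^{1-\delta})}$. In particular, the problem has no PTAS.*

*Sketch of the proof* If the last job of a chain is allowed to be late, its predecessors can be postponed to their own due dates. One late job can thus free machine time with an arbitrary monotone profile. We use such profiles as wires that carry numbers between distant parts of the schedule. The wires have geometrically increasing heights, so they do not disturb one another.

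### 4.1 Covering by ramps

An instance of *ramp cover* has columns $1,\dots,Q$, nonnegative integer demands $D(t)$, and a set of items. Item $o$ has a nonnegative integer profile $p_o$, which is nondecreasing up to some column and zero afterwards. A *cover* is a set $S$ of items with $\sum_{o\in S}p_o(t)\ge D(t)$ for all $t$.

**Proposition 2** *Let $I$ be an integer at least the number of items. In time polynomial in $I$, $Q$ and the largest demand or profile value, one can construct an instance of $1\,|\,chains,p_j=1\,|\sum U_j$ with the following property. For every $k<I$, a schedule with at most $k$ late jobs exists if and only if a cover with at most $k$ items exists.*

*Proof* Reverse the columns. Now $p_o$ is zero before some column $s_o$ and nonincreasing from there on. Put $p_o(Q+1)=0$, $F=\max_tD(t)$, and
$$P(t)=\sum_{o:\,s_o\le t}p_o(s_o),\qquad \tau_t=2I\,\bigl(P(t)+tF-D(t)\bigr)+I.$$
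The sequence $\tau_t$ is nondecreasing. A job of *class* $t\le Q$ has due date $\tau_t$, and a job of class $Q+1$ has due date $n$.

The chain of item $o$ contains $2I(p_o(t)-p_o(t+1))$ jobs of class $t+1$, for $t=s_o,\dots,Q$ in this order. It ends with a *gate* job, which has due date $\tau_{s_o}$ and no class. For each $t\le Q$ we also add $2IF$ isolated jobs of class $t$.

For a set $S$ of items, let $E_t$ consist of the jobs of class at most $t$, together with the proper predecessors of the gates of the items $o\notin S$ with $s_o\le t$. Then
$$|E_t|=2I\Bigl(P(t)+tF-\sum_{o\in S}p_o(t)\Bigr).$$

If $S$ is a cover, then $|E_t|\le\tau_t-I$. Add to $E_t$ the gates of the items $o\notin S$ with $s_o\le t$. The resulting sets are nested, closed under predecessors, and of size at most $\tau_t$. If we schedule them in order, only gates of items in $S$ can be late.

Conversely, take a schedule, and let $S$ be the set of items with a late gate. If $S$ fails to cover column $t$, then $|E_t|\ge\tau_t+I$. So at least $I$ jobs of $E_t$ finish after $\tau_t$. Such a job cannot precede an on-time gate with $s_o\le t$. It therefore has class at most $t$ and is late. ∎

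### 4.2 Encoding binary constraints

A *2-CSP* consists of variables with values in $[A]$ and of constraints, each listing the permitted value pairs for a pair of variables. We need hard instances with few constraints. The next lemma follows from known results and is proved in the appendix.

**Lemma 1** *For every integer $r\ge1$ there are $\gamma\in(0,1)$ and $\Delta$ with the following property. A 3-CNF formula with $N$ clauses can be transformed in time $2^{O(S)}$, where $S=N^{(r+1)/(2r)}(\log N)^{O(1)}$, into a 2-CSP with $m\le S$ constraints and $A\le2^S$. Every variable occurs in at least one and at most $\Delta$ constraints. If the formula is satisfiable, so is the 2-CSP. Otherwise every assignment violates at least $\gamma m$ constraints.*

From such a 2-CSP we build a ramp cover instance whose items form groups.

- Each variable $x$ has two *source* groups, $x^+$ and $x^-$.
- Each constraint on $(x,y)$ has four *wire* groups, attached to $x^+,x^-,y^+,y^-$ respectively.
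- Each constraint has one *test* group.

A source or wire has one item for each *label* $a\in[A]$. A test has one item for each permitted pair $(\alpha,\beta)$, and this item carries the four labels $\alpha,\ A+1-\alpha,\ \beta,\ A+1-\beta$.

There are $\Gamma\le9m$ groups. Put $M=2\Gamma$ and $T_i=M^{4m+i}$. Number the wires $1,\dots,4m$ in the order of their sources $x_1^+,x_1^-,x_2^+,x_2^-,\dots$

We list the columns from left to right. Every profile starts at zero and keeps its value unless we say otherwise. An item that *drops* is zero from then on. A *window* is a sequence of $A+1$ columns.

For each variable $x$ in turn we create:

i) A column of demand $T_1$, where the items of $x^+$ rise to $T_1$.

ii) A column of demand $T_2$, where the items of $x^-$ rise to $T_2$.

iii) A column of demand $(A+1)T_2$, where the items of $x^+$ and $x^-$ with label $a$ have height $(A+1-a)T_2$. After this column they all have height $AT_2$.

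iv) A window for $x^+$, followed by a window for $x^-$. In the window of a source, its item with label $a$ drops after the $a$th column. For each attached wire $e$, the item with label $a$ rises to $M^e$ after the $a$th column. The demand in each column is the sum of $M^e$ over the attached wires, plus $AT_2$ in the window of $x^+$.

Then for each constraint in turn we create:

v) Four windows, the $i$th having demand $T_i$ in each column. The items of the $i$th wire rise to $T_i$ in the first column of this window, and the item with label $a$ drops after the $a$th column. A test item whose $i$th label is $a$ rises to $T_i$ after the $a$th column. The test items drop after the fourth window.

**Proposition 3** *If the 2-CSP is satisfiable, there is a cover with $\Gamma$ items. If every assignment violates at least $\gamma m$ constraints, every cover has at least $(1+\gamma/(9\Delta))\Gamma$ items.*

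*Proof* Suppose a satisfying assignment gives $x$ the value $\alpha$. Choose label $\alpha$ in $x^+$ and its wires, label $A+1-\alpha$ in $x^-$ and its wires, and the corresponding test items. Every demand is met.

For the second claim it suffices to consider a cover with fewer than $M$ items. It uses every group. Indeed, in columns i) and ii), and in the first and last columns of a window v), all items outside one particular group have height at most $1/M$ times the demand. Every group plays this role in some column.

Call a group *single* if the cover uses exactly one of its items. Suppose $x^+$, $x^-$ and all their wires are single, and let $a^+,a^-$ be the two source labels. In column iii) the other items contribute less than $T_2$, so
$$a^++a^-\le A+1.\tag{2}$$

Next, the label $a$ of such a wire $e$ is at most the label of its source. Otherwise both items are zero in the $a$th column of the window of that source. The wires of earlier sources contribute less than $M\cdot M^{e-1}$ there, and the remaining items contribute at most the demand minus $M^e$.

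Similarly, if a test and its $i$th wire are single, then the $i$th label $a$ of the test is at most the label of the wire. Otherwise all chosen items have height at most $T_i/M$ in the $a$th column of the $i$th window.

Assign to each variable $x$ the label of some chosen item of $x^+$. Consider a constraint on $(x,y)$ whose test is single, with pair $(\alpha,\beta)$, and suppose that all sources and wires of $x$ and $y$ are single. Then $\alpha\le a^+$ and $A+1-\alpha\le a^-$, so $\alpha=a^+$ by (2). The same argument applies to $y$, so the constraint is satisfied.

A cover with $\Gamma+g$ items has at most $g$ groups that are not single, and each of them affects at most $\Delta$ constraints. Hence $g\ge\gamma m/\Delta\ge\gamma\Gamma/(9\Delta)$. ∎

*Proof (Theorem 1)* Apply Lemma 1 with $r=\lceil2/\delta\rceil$, then the construction above, then Proposition 2 with $I$ the maximum of $M$ and the number of items. The number $n$ of jobs satisfies
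$$\log n=O(m\log m+\log A)\le N^{(r+1)/(2r)}(\log N)^{O(1)},$$
and the same bound holds for the logarithm of the construction time.

By Proposition 3, a $(1+\varepsilon)$-approximation with $\varepsilon=\gamma/(10\Delta)$ decides the formula. Since $(2-\delta)(r+1)/(2r)<1$, a running time of $2^{O((\log n)^{2-\delta})}$ would be $2^{o(N)}$. ∎

## 5 Problem $1\,|\,chains,p_j=1\,|\sum w_{j,\sigma_j}$

**Theorem 2** *For regular weights and every $\varepsilon\in(0,1)$, a schedule of weight at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{(\log n+1/\varepsilon)^{O(1/\varepsilon)}}$, multiplied by a polynomial in the input length.*

*Sketch of the proof* Along a binary tree over the positions we make short local decisions. Together they define a linear program that can be rounded almost without loss (Section 5.1). An optimal solution guides us to good decisions (Section 5.2). The difficulty is that the value of the program is not a sum over the tree, since a chain couples different branches. We decompose the solution so that this coupling is cheap (Section 5.3). Duality then gives a nearly tight upper bound that is a sum, and we minimize it recursively (Section 5.4).

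It suffices to achieve ratio $1+O(\varepsilon)$ for sufficiently small $\varepsilon$ with $1/\varepsilon$ an integer. By adding isolated jobs of weight zero, and repeating the last weight of each job in the new positions, we may assume
$$n=2^L,\qquad L\ge\max\{32,1/\varepsilon\}.$$
This does not change OPT, because deleting the added jobs delays no job.

We have $\mathrm{OPT}=0$ if and only if the largest ideal of cost zero is feasible. Otherwise OPT lies between $w$ and $nw$ for some positive input weight $w$. By trying polynomially many scalings and keeping the best feasible output, we may assume $1/2\le\mathrm{OPT}\le1$. Put
$$\eta=L^{-3},\qquad \xi=L^{-5},\qquad \zeta=L^{-12},\qquad \Lambda=L^{30/\varepsilon}.$$

### 5.1 Plans

Consider the complete binary tree with leaves $1,\dots,n$. Node $v$ represents the interval $I_v=[\ell_v,r_v]$ of its leaves. An inner node $v$ has a left child $v^-$ and a right child $v^+$.

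We pass the jobs down the tree, starting with $J_{\rm root}=\mathcal J$. The set $J_v$ is split into $J_{v^-}$ and $J_{v^+}$ so that, in every chain, the jobs of $J_{v^-}$ come first. Job $j$ ends in a leaf $b_j$. Thus $b$ is nondecreasing along chains, and $j\in J_v$ if and only if $b_j\in I_v$.

Sending a job to the right is a commitment to postpone it. The cells *forced* at $v$ are
$$F_v=J_{v^+}\times(\ell_v,\ell_{v^+}].$$
These sets partition the ideal $B=\{(j,t):2\le t\le b_j\}$. The *box* of $v$ is $J_v\times(\ell_v,r_v]$, and $c_v(X)$ is the cost of the part of $X$ in this box. Boxes of nodes of equal depth are disjoint.

The split at $v$ is described by a sequence of *moves*. Initially $K=J_v$. Each move transfers jobs from $K$ to $J_{v^+}$, and at the end $J_{v^-}=K$. Let $K_i(g)$ be the last $g$ jobs of chain $i$ in $K$, where $g$ is at most the number of such jobs. Let $R_i(g,t)$ be the smallest ideal containing $K_i(g)\times\{t\}$. There are two kinds of moves.

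- **(M1)** Choose $i$ and $g$, and transfer $K_i(g)$.
- **(M2)** Choose $t\in I_{v^+}$, $\kappa\in[n]$ and $\theta\ge0$. For each chain $i$, let $g_i$ be the largest $g\in\{0,\dots,\kappa\}$ with $c_v(R_i(g,t))\le\theta g$. Transfer $K_i(\lceil g_i/2\rceil)$ for all $i$.

A move has only $n^{O(1)}$ possible outcomes, since for given $t$ and $\kappa$ at most $n$ threshold values of $\theta$ matter.

A *quota* $q$ at $v$ is a triple $(t_q,\kappa_q,a_q)\in I_{v^+}\times[n]\times[n]$. Let $\chi_q(X)$ count the cells $(j,t_q)\in X$ for which $j$ is among the last $\kappa_q$ jobs of its chain in $J_{v^-}$. The quota asks for $\chi_q(X)\ge a_q$. For $t\in I_{v^+}$ define
$$\underline h_v(t)=\max\Bigl(\{0\}\cup\bigl\{a_q-4\sqrt{L\kappa_qa_q}:\ q\text{ a quota at }v,\ t_q\ge t\bigr\}\Bigr).$$

A *plan* specifies, at each inner node, at most $L^{13}$ moves and at most $L^7$ quotas with distinct positions $t_q$. It has at most $n^2$ quotas in total. The plan is *safe* if
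$$\sum_{v:\,t\in I_{v^+}}\bigl(|J_{v^-}|-\underline h_v(t)\bigr)\le t-1\qquad\text{for all }t\in[n].\tag{3}$$
The sets $J_{v^-}$ in this sum partition $\{j:b_j<t\}$.

Let $\mathcal Y$ be the polytope of vectors $y$, indexed by the cells, that have entries in $[0,1]$, equal $1$ on $B$, and satisfy $y_{x'}\ge y_x$ for $x'\in R(x)$. Taking level sets shows that $\mathcal Y$ is the convex hull of the ideals containing $B$. The *value* of the plan is
$$\mathrm{val}=\min_{y\in\mathcal Y}\Bigl(c(y)+n^4\sum_q\max\{0,\,a_q-\chi_q(y)\}\Bigr).\tag{4}$$

**Proposition 4** *From a safe plan with $\mathrm{val}\le n^4$ one can compute, in polynomial time, a feasible ideal of cost at most $(1+1/n)\,\mathrm{val}$.*

*Proof* Let $y$ attain (4). Then $\chi_q(y)\ge a_q-1$ for every $q$. Independently for each chain, draw a uniform threshold from $(0,1]$ and take the cells of that chain where $y$ is at least the threshold. This gives an ideal $X\supseteq B$ with expected incidence vector $y$.

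Each $\chi_q(X)$ is a sum of independent terms in $[0,\kappa_q]$. By the Chernoff bound it is less than $a_q-1-3\sqrt{L\kappa_qa_q}$ with probability at most $e^{-9L/2}\le n^{-6}$. Suppose this happens for no quota. Then for each $v$ and $t\in I_{v^+}$, at least $\underline h_v(t)$ jobs of $J_{v^-}$ have deadline at least $t$. Hence (3) implies (1).

By Markov's inequality, $c(X)>(1+1/n)\,\mathrm{val}$ has probability at most $n/(n+1)$. The failure bounds sum to less than $1-1/(2n)$, and each chain has polynomially many outcomes. The method of pessimistic estimators (Raghavan, 1988) therefore finds a good outcome deterministically. ∎

### 5.2 Construction of a safe plan

This subsection and the next belong to the analysis only. Start with an optimal ideal $O$, with deadlines $d_j$. We process the inner nodes in order of increasing depth. At $v$ we may enlarge $O$, but only within the box of $v$. We maintain
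$$d_j\ge\ell_v\qquad\text{for } j\in J_v.\tag{5}$$
Define
$$s(v)=|\{j:\ b_j<\ell_v,\ d_j\ge r_v\}|.$$
This number is fixed once all nodes of smaller depth have been processed. Indeed, a job with $b_j<\ell_v$ can afterwards only receive new deadlines smaller than $\ell_v$.

At node $v$, write $h(t)=|\{j\in K:d_j\ge t\}|$ for the current $K$ and $O$, and start with $p=\ell_{v^+}$. Repeat the following iteration while $p\le r_v$ and $h(p)>\xi s(v)$.

Put $H=h(p)$ and $\kappa=\lfloor\zeta H\rfloor$. Let $o_i$ be the contribution of chain $i$ to $h(p)$, and let $t$ be the last position of $I_v$ with $h(t)\ge H/2$.

**(a)** If $o_i>\kappa$ for some $i$, transfer $K_i(o_i)$ by (M1).

Otherwise $\kappa\ge1$. Put $\theta=4c_v(O)/H$ and define the numbers $g_i$ as in (M2). Call chain $i$ *spare* if $o_i<g_i/2$. To *raise* chain $i$ means to add $R_i(g_i,t)$ to $O$. By (5), this adds only cells of the box, at a cost of at most $\theta g_i$. There are two further cases.

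**(b)** If the spare chains have $\sum g_i\ge\eta H$, raise a set of them with $\eta H\le\sum g_i\le2\eta H$. Such a set exists because $g_i\le\eta H$. Declare $[p,t]$ a *range* of $v$, with *height* $H$ and *cap* $\kappa$. Set $p=t+1$.

**(c)** If the spare chains have $\sum g_i<\eta H$, raise all of them and apply (M2).

Every transferred job has deadline at least $p$, so (5) passes to the children.

From now on, $O$ and $d$ denote the final ideal and its deadlines. For $t\in I_{v^+}$ let $h_v(t)=|\{j\in J_{v^-}:d_j\ge t\}|$. Let $H_v(t)$ be the height of the range of $v$ containing $t$, or $0$ if there is none.

**Lemma 2** *The following statements hold.*

i) *Each node has at most $L^{13}$ moves, at most $L+1$ ranges, and $O(L)$ iterations of types (b) and (c). Moreover, $B\subseteq O$ and $c(O)\le(1+O(1/L))\,\mathrm{OPT}$.*

ii) *On a range of height $H$ and cap $\kappa$ we have $h_v(t)\le2H$, and each chain contributes at most $\kappa$ to $h_v(t)$. Outside the ranges, $h_v(t)\le\xi s(v)$.*

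iii) *For every $t$, $\ |\{j:d_j<t\}|\le t-1-\frac\eta2\sum_vH_v(t)$.*

*Proof* We first show that $\sum_i g_i\ge H/4$ in cases (b) and (c). Let $o_i'\le\kappa$ be the contribution of chain $i$ to $h(t)$. The ideals $R_i(o_i',t)$ are disjoint subsets of $O$. Hence the chains with $c_v(R_i(o_i',t))>\theta o_i'$ have $\sum o_i'\le H/4$. All other chains have $g_i\ge o_i'$, and $\sum_i o_i'\ge H/2$.

Consequently, (c) replaces $H$ by at most $(1+\eta-1/8)H\le0.9H$. Case (b) at least halves $H$ or ends the loop, and (a) multiplies $H$ by at most $1-\zeta$. This gives the counts in i). Each iteration (b) or (c) multiplies $c_v(O)$ by at most $1+8\eta$. Over all depths, $c(O)$ grows by a factor of at most $(1+8\eta)^{O(L^2)}=1+O(1/L)$. The inclusion $B\subseteq O$ follows from (5).

For ii), consider the iteration that declares a range of height $H$. In this and the later iterations at $v$, at most $2\eta H(1+0.9+0.9^2+\cdots)\le H$ jobs of $K$ are raised. Caps never increase, and a raise affects only the last $g_i\le\kappa$ jobs of a chain within $K$. So no chain contributes more than $\kappa$. Processing deeper nodes does not change $h_v$ on $I_{v^+}$. The bound outside the ranges is the stopping condition.

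For iii), an iteration (b) raises at least $\sum(g_i-o_i)\ge\eta H/2$ deadlines from below $p$ to $t$. Deadlines never decrease, and (1) held initially. ∎

We next identify the jobs that are negligible at a node. For a position $t$, let $\mathcal N(t)$ be the set of nodes $u$ with $\ell_u\le t$ that satisfy
$$t\le r_u\qquad\text{or}\qquad|\{j\in J_u:d_j\ge t\}|>\zeta\xi\,s(u).$$
A job $j\in J_u$ is *active* at $u$ if $u\in\mathcal N(d_j)$.

**Lemma 3** *The following statements hold.*

i) *$\mathcal N(t)$ is closed under taking parents, and $|\mathcal N(t)|\le L^{20}$.*

ii) *If $k$ is active at $u$ and $\ell_u\le t\le d_k$, then $u\in\mathcal N(t)$. In particular, the predecessors of $k$ in $J_u$ are active at $u$.*

iii) *At most $\zeta\xi s(u)$ jobs of $J_u$ are inactive at $u$.*

*Proof* Passing to the parent enlarges $J_u$ and does not increase $s(u)$, which proves closure. Let $u_1,u_2,\dots$ be the nodes of $\mathcal N(t)$ of one depth with $r_u<t$, from left to right. Put $n_i=|\{j\in J_{u_i}:d_j\ge t\}|$. Then $s(u_i)\ge n_1+\dots+n_{i-1}$, so these partial sums grow by a factor of at least $1+\zeta\xi$ at each step. There are thus at most $L^{18}+1$ such nodes per depth, which proves i).

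Statement ii) is immediate from the definition. For iii), apply the definition to the smallest deadline of an inactive job. ∎

We can now define the quotas. Divide a range of $v$, of height $H$ and cap $\kappa$, into at most $2/\xi+1$ intervals on which $\lfloor h_v/(\xi H)\rfloor$ is constant. For the right end $t$ of each interval, let $a$ be the number of jobs of $J_{v^-}$ that are active at $v$ and have $d_j\ge t$. If $a>0$, create the quota $(t,\kappa,a)$. This gives at most $L^7$ quotas per node.

**Proposition 5** *The resulting plan is safe.*

*Proof* On a range we have $4\sqrt{L\kappa a}\le4\sqrt{2L\zeta}\,H\le\xi H$. By Lemmas 2 ii) and 3 iii), for all $t\in I_{v^+}$,
$$h_v(t)-\underline h_v(t)\le2\xi H_v(t)+\xi s(v).$$

Fix $t$, and let all sums run over the at most $L$ nodes $v$ with $t\in I_{v^+}$. Put $S=\sum H_v(t)$ and $M=\sum h_v(t)$. Then $M$ counts the jobs with $b_j<t\le d_j$, so $s(v)\le M$ for each of these nodes. Lemma 2 ii) gives $M\le2S+L\xi M$, and hence $M\le4S$. Therefore
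$$\sum\bigl(h_v(t)-\underline h_v(t)\bigr)\le6L\xi S\le\eta S/2.$$
Since $\sum(|J_{v^-}|-h_v(t))=|\{j:d_j<t\}|$, Lemma 2 iii) yields (3). ∎

### 5.3 Decomposition into blocks

We partition the nodes of the tree into connected sets, called *blocks*. The blocks again form a rooted tree. We write $V'$ for the parent of block $V$, and $U\le V$ if $U$ equals $V$ or lies below it. Let $J_V$ be the job set of the top node of $V$. Let $B_V$ be the union of the sets $F_v$ over the inner nodes of $V$ and of the blocks above $V$. This is an ideal, and it is determined by the moves in these blocks.

**Proposition 6** *For the plan of Section 5.2 there is a partition into blocks of at most $\Lambda$ nodes, and an ideal $A_V$ for each block $V$, such that*
$$\chi_q\Bigl(\bigcup_{U\le V}A_U\Bigr)\ge a_q\qquad\text{for every quota }q\text{ in }V,\tag{6}$$
$$Z:=c(B)+\sum_Vc(A_V\setminus B_V)\le(1+O(\varepsilon))\,\mathrm{OPT}.\tag{7}$$

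*Proof* **The blocks.** Let $\mathcal T_1$ consist of the root. Obtain $\mathcal T_{i+1}$ from $\mathcal T_i$ by adding, for every $v\in\mathcal T_i$, its children and its descendants that lie in $\mathcal N(t_q)$ for some quota $q$ at $v$. The *level* of a node is the least $i$ for which it belongs to $\mathcal T_i$. By Lemma 3 i), the level increases by $0$ or $1$ along each downward edge.

Choose a residue modulo $1/\varepsilon$ uniformly at random, and call a node *critical* if its level has this residue. Delete each edge that leads to a critical child of greater level. The components are the blocks.

A block has at most $1/\varepsilon$ levels. Each node other than the root was added on behalf of an ancestor of smaller level. That ancestor lies in the same block or is one of the at most $L$ ancestors of the block's top node. At most $L^{27}+2$ nodes are added on behalf of one node. So a block has at most $L(L^{27}+3)^{1/\varepsilon}\le\Lambda$ nodes.

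The definition of the levels also gives the following property.

> **(P)** Let $q$ be a quota at $v$, and let $u\in\mathcal N(t_q)$ be a descendant of $v$ in a different block $W$. Then $u$ is critical and $v\in W'$.

**The ideals.** For each quota $q$, at a node $v$, and each chain contributing to $a_q$, let $j$ be the first contributing job. We call $(j,q)$ a *witness* at $v$. Its rectangle is $R(j,t_q)\subseteq O$, and its *segment* is
$$\{k\succeq j:\ b_k<t_q\}\subseteq J_v.$$
By Lemma 2 ii), the union of the rectangles of the witnesses of $q$ satisfies $q$.

For a block $V$, merge intersecting segments of witnesses in $V$, and regard the remaining jobs of $J_V$ as singletons. This partitions $J_V$ into *runs* of consecutive jobs.

For $k\in J_V$ define a job $\omega_V(k)\in J_V$ recursively. Let $k'$ be the first job of the run of $k$. If the leaf of $k'$ lies in $V$, put $\omega_V(k)=k'$. Otherwise put $\omega_V(k)=\omega_U(k')$, where $U$ is the child block with $k'\in J_U$.

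The *owner* of a witness $(j,q)$ in $V$ is $\omega_V(j)$. All witnesses of one chain at one node $v$ have the same owner, since their segments share the last job of that chain in $J_{v^-}$. Let $A_U$ be the union of the rectangles of the witnesses whose owner has its leaf in $U$. Then (6) holds.

**Claim.** *Let $j^*$ be active at a node $u$ of block $W$, let $j^*\preceq k\in J_u$, and let $V$ lie strictly above $W$. Then one of the following holds:*

- *$\omega_V(k)=\omega_W(k')$ for some $k'$ with $j^*\preceq k'\preceq k$;*
- *$u$ is critical and $\omega_V(k)=\omega_{W'}(j^-)$, where $j^-$ is the immediate predecessor of $j^*$.*

To see this, follow the recursion. As long as the current job lies between $j^*$ and $k$, it belongs to $J_u$, so the recursion descends towards $W$. It can leave this interval before reaching $W$ only in a block that has a segment containing both $j^-$ and $j^*$. The witness $(j,q)$ of this segment is at an ancestor of $u$, and
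$$\ell_u\le b_{j^*}<t_q\le d_j\le d_{j^*}.$$
So $u\in\mathcal N(t_q)$ by Lemma 3 ii), and (P) gives the second alternative.

**The cost.** Only cells of $O$ are counted in $Z$. We bound how often a cell $x=(k,t)$ is counted.

*Case 1: $x\notin B$.* A witness whose rectangle contains $x$ has $k$ in its segment. Its node is therefore an ancestor of the leaf $b_k$, and its owner is $\omega_V(k)$, where $V$ is its block. If such witnesses exist, take one, $(j^*,q^*)$, at the deepest possible node $u$, and let $W$ be the block of $u$. The jobs between $j^*$ and $k$ lie in one run of $W$. By the Claim, $x$ is counted at most once if $u$ is not critical, and at most twice otherwise.

*Case 2: $x\in F_u$, with $u$ in block $W$.* The cell is counted once in $c(B)$. A witness with owner in $J_W$ adds nothing, because $x\in B_U$ for all $U\le W$.

Let $(j,q)$ be a witness at $v$ whose rectangle contains $x$. Then $I_v$ contains $b_j\le r_u$ and $t_q>\ell_u$, so $I_v$ meets $I_u$. Hence only witnesses at ancestors of $u$, in blocks strictly above $W$, can add to the count. In particular, $x$ is counted at most $L+1$ times.

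Let $j^*$ be the first job in $J_u$ of the chain of $k$, and suppose that $j^*$ is active at $u$.

- If $j\succeq j^*$, the Claim shows that the owner lies in $J_W$, or else $u$ is critical and the owner is $\omega_{W'}(j^-)$.
- If $j\prec j^*$, then $\ell_u<t_q\le d_{j^*}$. By Lemma 3 ii) and (P), $u$ is critical and $v\in W'$. Since $b_{j^-}<\ell_u<t_q$, the segment contains $j^-$. The owner is again $\omega_{W'}(j^-)$.

So $x$ is counted once if $u$ is not critical, and at most twice otherwise.

It remains to bound the cost of the cells of $F_u$ whose job $j^*$ is inactive. By Lemma 3, their chains together have at most $\zeta\xi s(u)$ jobs in $J_u$. This is less than $\zeta H$ in every iteration at $u$. So case (a) never applies to these chains, and an iteration (c) forces cells in them of cost at most $\theta\zeta H\le4\zeta c_u(O)$. Over all nodes, these cells cost $O(\zeta L^2)\,c(O)$.

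In both cases the node $u$ does not depend on the random residue, and it is critical with probability $\varepsilon$. Thus
$$\mathbb E[Z]\le\bigl(1+\varepsilon+O(\zeta L^3)\bigr)\,c(O).$$
By Lemma 2 i), some residue satisfies (7). ∎

### 5.4 Finding a plan

Consider any plan and any partition into blocks. A *price vector* $\pi$ gives each quota a price in $\{0,n^{-4},2n^{-4},\dots,n^4\}$. For a block $V$ define the additive set function
$$f_V(X)=c(X)-\sum_{q\text{ in or above }V}\pi_q\chi_q(X).$$
Let $\mu_V$ be its minimum over the ideals containing $B_V$, and let $G_V$ be the largest minimizer. Both depend on $\pi$, and they can be computed by a minimum cut. If $V$ is the root block, put $f_{V'}=c$, $\mu_{V'}=0$ and $B_{V'}=G_{V'}=\emptyset$.

Additivity and minimality give
$$f_V(X\setminus G_V)\ge0\qquad\text{for every ideal }X,\tag{8}$$
$$f_V(X\cup Y)\le f_V(X)+f_V(Y)-\mu_V\qquad\text{for ideals }X,Y\supseteq B_V.\tag{9}$$
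Moreover, $G_{V'}\subseteq G_V$. Indeed, comparing $G_{V'}$ with $G_{V'}\cap G_V$ shows that $f_{V'}(G_{V'}\setminus G_V)\le0$. Since $f_V\le f_{V'}$, the ideal $G_V\cup G_{V'}$ also minimizes $f_V$.

A *summary* for $V$ is a function $\psi_V$ of the prices of the quotas strictly above $V$. For the root block we always take $\psi_V=0$. Given summaries for all blocks, define the *excess*
$$e_V=\max_\pi\Bigl(\mu_V-\mu_{V'}+\sum_{q\text{ in }V}\pi_qa_q+\sum_{U:\,U'=V}\psi_U-\psi_V\Bigr).$$

**Proposition 7** *For any summaries, $\mathrm{val}\le\sum_Ve_V+1/n$.*

*Proof* By linear programming duality, val is the maximum of
$$\sum_q\pi_qa_q+\min_{X\supseteq B}\Bigl(c(X)-\sum_q\pi_q\chi_q(X)\Bigr)\tag{10}$$
over all real prices in $[0,n^4]$, where $X$ ranges over ideals. Rounding the prices to multiples of $n^{-4}$ changes (10) by at most $1/n$.

Fix a price vector. Put $X_V=\bigcup_{U\le V}G_U$, and let $X\supseteq B$ be the union of all $G_V$. Put $D_V=f_V(X_V)-\mu_V$. If $V$ has no child, then $D_V=0$. Otherwise $X_V$ is the union of the sets $X_U$ of its children, and (9) gives
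$$D_V\le\sum_{U'=V}\bigl(f_V(X_U)-\mu_V\bigr)\le\sum_{U'=V}\Bigl(D_U+\mu_U-\mu_V+\sum_{q\text{ in }U}\pi_q\chi_q(X)\Bigr).$$
Unfolding this from the root yields
$$c(X)-\sum_q\pi_q\chi_q(X)\le\sum_V(\mu_V-\mu_{V'}).$$
When the expressions defining $e_V$ are added up, the summaries cancel. Hence (10) is at most $\sum_Ve_V$. ∎

We need summaries that can be enumerated. The *basic functions* for a non-root block $V$ are the zero function and the functions
$$\pi\mapsto\mathbf 1[x\notin G_{V'}],\qquad\quad \pi\mapsto-\frac{\sum_q\pi_q\chi_q(Y\setminus G_{V'})}{c(Y\setminus B_{V'})}.$$
Here $x$ is any cell, and $q$ ranges over the quotas strictly above $V$. The ideal $Y$ is any union of rectangles $R(j,t_q)$ within one chain for which the denominator is positive. By (8), all basic functions take values in $[-1,1]$.

A summary is *short* if it is an average of $\Lambda^2$ basic functions, multiplied by a multiple of $n^{-2}$ from $[0,4]$. There are at most $\Lambda L^8$ quotas above $V$. Hence there are $2^{\Lambda^{O(1)}}$ short summaries, and they can be listed from the moves and quotas above $V$.

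**Proposition 8** *For the plan and the blocks of Proposition 6, there are short summaries with $\sum_Ve_V\le Z+O(1/L)$.*

*Proof* Define
$$O_V=\bigcup_{U\le V}(A_U\cup B_U),\qquad z_V=c(O_V\setminus B_{V'}),\qquad \psi^*_V=f_{V'}(O_V\setminus G_{V'}),$$
and let
$$\beta_V=c(A_V\setminus B_V)+\sum_{U'=V}z_U-c(O_V\setminus B_V).$$
Thus $\beta_V$ is the cost of the repeated occurrences of cells outside $B_V$ among $A_V$ and the sets $O_U$ of the children.

We have $f_V(A_V\setminus G_V)\ge0$ by (8), and $f_V\le c$ on every cell. Therefore
$$\mu_V+\sum_{U'=V}\psi^*_U\ \le\ \mu_V+f_V(O_V\setminus G_V)+\beta_V\ =\ f_V(O_V\cup G_V)+\beta_V.$$
Apply (9) to $O_V\cup G_{V'}$ and $G_V$, and then use (6):
$$f_V(O_V\cup G_V)\ \le\ f_V(O_V\cup G_{V'})\ \le\ \mu_{V'}+\psi^*_V-\sum_{q\text{ in }V}\pi_qa_q.$$
Take $\psi^*_V$ as the summary of each non-root block. Then $e_V\le\beta_V$ for these blocks, and $e_V\le\beta_V+z_V$ for the root block. Since $z_V-c(O_V\setminus B_V)=c(B_V\setminus B_{V'})$, these bounds sum to $Z$.

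It remains to approximate $\psi_V^*$. Let $Y_i$ be the ideal generated by the cells of $O_V$ that lie in chain $i$ and at positions $t_q$ of quotas strictly above $V$. Then
$$\psi^*_V=\sum_{x\in O_V\setminus B_{V'}}c(x)\,\mathbf 1[x\notin G_{V'}]-\sum_i\sum_q\pi_q\chi_q(Y_i\setminus G_{V'}).$$
By (8), the terms with $c(Y_i\setminus B_{V'})=0$ vanish. So $\psi_V^*$ is a nonnegative combination of basic functions, with coefficients summing to at most $2z_V$. Furthermore,
$$z_V\le\sum_{U\le V}\bigl(c(A_U\setminus B_U)+c(B_U\setminus B_{U'})\bigr).$$
This gives $z_V\le Z\le2$ and $\sum_Vz_V\le(L+1)Z$.

Let $y_V$ be $2z_V$ rounded up to a multiple of $n^{-2}$. Then $\psi_V^*$ is $y_V$ times a convex combination of basic functions. Sample $\Lambda^2$ functions independently from this combination. By Hoeffding's inequality, their average errs by more than $L^{-2}$ at a given price vector with probability at most $2\exp(-\Lambda^2L^{-4}/2)$. There are at most $(n^8+1)^{\Lambda L^8}$ relevant price vectors, so some sample is accurate at all of them.

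Each summary occurs in two excesses. Replacing every $\psi_V^*$ by its short approximation therefore increases $\sum_Ve_V$ by at most $2L^{-2}\sum_Vy_V=O(1/L)$. ∎

*Proof (Theorem 2)* We minimize $\sum_Ve_V$ over all safe plans, all partitions into blocks of at most $\Lambda$ nodes, and all short summaries.

This is done recursively. A call receives a node $v$, the blocks above it with their moves and quotas, and the summary for the block whose top node is $v$. It enumerates this block $V$, the moves and quotas in $V$, and a short summary for each child block. It rejects a choice if (3) fails at a leaf belonging to $V$.

Condition (3) at a leaf depends only on the ancestors of that leaf, and $e_V$ depends only on the data now available. The child blocks can therefore be optimized by independent calls. Each call examines $2^{\Lambda^{O(1)}}$ choices and price vectors, and the recursion has depth at most $L+1$. The total time is $2^{\Lambda^{O(1)}}$, multiplied by a polynomial in the input length.

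By Propositions 5, 6 and 8, the minimum is at most $(1+O(\varepsilon))\,\mathrm{OPT}$. By Proposition 7, the safe plan found has value at most $(1+O(\varepsilon))\,\mathrm{OPT}$. Propositions 4 and 1 turn it into the required schedule. ∎

**Corollary 1** *The problems $1\,|\,chains,p_j=1\,|\sum w_jU_j$ and $1\,|\,chains,p_j=1\,|\sum w_jT_j$, with nonnegative weights $w_j$, have a QPTAS.*

**Corollary 2** *Under ETH, $1\,|\,chains,p_j=1\,|\sum U_j$ has no PTAS, and yet it is not NP-hard to approximate within any fixed ratio greater than one.*

## 6 Problem $1\,|\,chains\,|\sum f_j(C_j)$

Now let the jobs have positive integer processing times $p_j$ with sum $P$. Each job has a nonnegative nondecreasing cost function $f_j$, which can be evaluated in polynomial time.

**Corollary 3** *A $(1+\varepsilon)$-approximation for $1\,|\,chains\,|\sum f_j(C_j)$ can be computed in time $2^{(\log P+1/\varepsilon)^{O(1/\varepsilon)}}$, multiplied by a polynomial in the input length. This is a QPTAS when $P$ is quasi-polynomially bounded.*

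*Proof* Replace job $j$, within its chain, by $p_j$ consecutive unit-time jobs. The last of them has weight $f_j(t)$ in position $t$, and the others have weight zero. Every original schedule gives a unit-time schedule of the same cost.

Conversely, given a unit-time schedule, order the original jobs by the positions of their last units. This respects the chains, and no job finishes later than its last unit did. Now apply Theorem 2. ∎

## 7 Conclusions, final remarks and future work

For chains of unit-time jobs with regular weights, every fixed ratio above one can be reached in quasi-polynomial time. Under ETH, some such ratio cannot be reached in polynomial time. Both statements apply to the problem of Lenstra and Rinnooy Kan. The scheme is a complexity result, and its exponents are far too large for practical use.

Three questions are not settled here. The first is whether a constant ratio can be achieved in polynomial time. The second is whether the exponent of $\log n$ in Theorem 2 can be made independent of $\varepsilon$. Under ETH, Theorem 1 shows that such an exponent would be at least $2$. The third is whether total tardiness admits a PTAS, since our reduction relies on a late job costing the same however late it is.

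## 8 Appendix

### 8.1 Proof of Lemma 1

We use three known facts.

1. A 3-CNF formula with $N$ clauses can be transformed in polynomial time into a 2-CSP over a fixed alphabet with at most $N(\log N)^{O(1)}$ constraints. Satisfiability is preserved, and for an unsatisfiable formula every assignment violates a fixed positive fraction of the constraints (Dinur, 2007).
2. A 2-CSP with $m$ constraints can be transformed in polynomial time into one over the same alphabet, with $O(m)$ constraints and bounded degree. Satisfiability is preserved, and the minimum fraction of violated constraints decreases by at most an absolute constant factor (the degree reduction in Dinur, 2007).
3. Every permutation of $[b]^s$ is a product of $2s-1$ permutations, each of which changes only one coordinate, the same for all points. The factors can be found in time polynomial in $b^s$ by repeated bipartite edge colouring (Beneš, 1965).

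Routing a constraint system through a network is a standard device (Polishchuk and Spielman, 1994). For related hardness results on 2-CSPs with few constraints, see Bafna et al. (2025).

*Proof* Facts 1 and 2 give a bounded-degree 2-CSP with $N_1\le N(\log N)^{O(1)}$ constraints. Let $b$ be the least integer with $b^{2r}\ge2N_1$, and place the variables at distinct points of $[b]^{2r}$. By edge colouring, split the constraints into $O(1)$ classes so that each class has a permutation $\rho$ with $\rho(x)=y$ for all its constraints $(x,y)$.

Introduce a common array $Z_0$, indexed by $[b]^{2r}$, whose entries come from the fixed alphabet. For each class, factor $\rho=\rho_{4r-1}\circ\dots\circ\rho_1$ by Fact 3, and introduce further arrays $Z_1,\dots,Z_{4r-1}$. Impose the checks
$$Z_i(\rho_i(x))=Z_{i-1}(x)\qquad\text{for all }i\text{ and }x.$$
For each constraint $(x,y)$ of the class, also check that $(Z_{4r-1}(y),Z_0(y))$ is a permitted pair.

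A satisfying assignment extends to arrays that pass all checks. Conversely, each constraint violated by $Z_0$ has a failing check on its route, and different routes share no check. For an unsatisfiable formula, $\Omega(N_1)$ checks therefore always fail.

Now merge the entries of an array that agree in the first $r$ coordinates into one variable, over an alphabet of size $2^{O(b^r)}$. In each class and each of the $4r$ stages, the checks join at most $b^{r+1}$ pairs of merged variables. Divide the checks of each pair into as few bundles as possible, each of size at most $b^{r-1}$, and regard every bundle as one constraint. This gives at most $2b^{r+1}$ constraints per stage and class.

For an unsatisfiable formula, $\Omega(N_1/b^{r-1})$ of these $O(rb^{r+1})$ constraints are always violated. This fraction is bounded below by a positive constant depending only on $r$. Apply Fact 2 again and delete unused variables. Since $b^{r+1}\le N^{(r+1)/(2r)}(\log N)^{O(1)}$, the lemma follows. ∎
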